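\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defi*}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Breakdown of Sparse Representation Classification via Screening
under Label Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse representation classifier (SRC) via screening is consistent for
stochastic blockmodels that satisfy an angle condition. We ask how many wrong
training labels it can survive. At the default sparsity level $s=n/\log n$, a
constant fraction of random errors is harmless. In contrast,
$(c+o(1))\sqrt{n/\log n}$ chosen errors are necessary and sufficient to
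misclassify a given vertex, and $\sqrt n(\log n)^{\lambda+o(1)}$ to misclassify
almost every new vertex of a class, with $c$ and $\lambda$ explicit. One inserted
vertex can destroy consistency. We find both thresholds at every polynomial
sparsity level up to the default, and their exponents peak at $s=\sqrt n$.
\end{abstract}

\section{Introduction}

Sparse representation classification writes a testing observation as a
combination of a few training observations, and chooses the class whose part of
the combination fits best \cite{Wright}. Much of its appeal comes from its
tolerance of corrupted data, first observed for images and later for graphs with
occluded or reversed edges \cite{Chen}.

We study the version of Shen, Chen, Dong and Priebe \cite{Shen19}, who replace
$\ell 1$ minimization by screening \cite{FanLv} followed by least squares. They
prove consistency for stochastic blockmodels, and list the measurement of
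robustness as future work. Their companion paper \cite{Shen20} treats deleted
features in a subspace model. These analyses take the training labels to be
correct. Under the angle condition of \cite{Shen19} all screened vertices then
carry the same label, so the regression has no effect on the decision. It begins
to matter when some labels are wrong. How many wrong labels can the classifier
survive, and does the regression help?

The closest results known to us concern nearest neighbor votes. Their tolerance
of random label noise is studied in \cite{Cannings}, overturning a vote costs
half its margin \cite{Gao}, and algorithms for choosing which labels to change
are given in \cite{Centurion}. In high dimension some points, called hubs, are
neighbors of unusually many queries, and badly labeled hubs harm the vote
\cite{Radovanovic}. General attacks that replace about $\sqrt n$ training
examples follow from concentration of measure \cite{Mahloujifar}. They require a
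clean error that is at least inverse polynomial, whereas here it is exponentially
small. We know of no earlier threshold for SRC under label contamination.

This paper contributes the following.
\begin{itemize}
\item We expand every regression coefficient after screening. Once $s$ exceeds
$\sqrt n$ by a power of $n$, noise dominates the coefficients, and hubs receive
negative weight.
\item We find the number of wrong labels needed to misclassify a given vertex,
with its constant, and the threshold at which the error on a whole class jumps
from $0$ to $1$. At the default sparsity level both are $n^{1/2+o(1)}$. For a
plain vote among the same screened vertices both are $n^{1-o(1)}$.
\item We show that random label noise preserves consistency, while one mislabeled
near-copy of a training vertex can destroy it.
\end{itemize}

\section{Background and Definitions}

There are $n$ training vertices with true labels $y_i\in[K]$, where $K\ge2$, and
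adjacency vectors $x_i\in\{0,1\}^n$. Put $\X=[x_1,\ldots,x_n]$. The testing vertex
has adjacency vector $x$ and class $y$, and we fix $y$ throughout. The classifier
sees reported labels $\tilde y_i\in[K]$ in place of $y_i$. Norms are Euclidean,
and ``whp'' means with probability tending to one.

\subsection*{Sparse Representation Classification via Screening}

Algorithm~\ref{alg} is the classifier of \cite{Shen19}. The principal angle
$\theta\in[0,\pi/2]$ is the angle between two lines, with $\theta(x,0)=\pi/2$. In
\cite{Shen19} the vectors are also normalized before the regression. This does
not change the angles when the screened vectors are linearly independent, which
holds whp.

\begin{algorithm}[ht]
\caption{SRC via screening with reported labels}\label{alg}
\begin{algorithmic}
\STATE \textbf{Screening:} Let $S$ index the $s$ largest scores
$\ip{x_i}{x}/\|x_i\|$, with ties broken by index.
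\STATE \textbf{Regression:} Let $u=\sum_{i\in S}\beta_ix_i$ be the least squares
fit to $x$.
\STATE \textbf{Classification:} Put $S_k=\{i\in S:\tilde y_i=k\}$ and
$u_k=\sum_{i\in S_k}\beta_ix_i$.
\STATE \textbf{Output:} $g_n(x)=\arg\min_k\theta(x,u_k)$.
\end{algorithmic}
\end{algorithm}

For comparison, the \emph{screening vote} outputs $\arg\max_k|S_k|$. We assume
throughout that
\[
s=n^{\sigma+o(1)}\ \text{ for some }\sigma\in(0,1],\qquad s\le n/\log n,
\qquad\text{and put } L=\log(n/s).
\]
The default $s=\lfloor n/\log n\rfloor$ has $\sigma=1$.

\subsection*{Stochastic Blockmodels}

\begin{defi*}[Directed Stochastic Blockmodel]
Fix positive class probabilities $\rho_1,\ldots,\rho_K$ and
$V\in(0,1)^{K\times K}$. The $y_i$ are drawn independently from $\rho$. Given
them, all entries $x_i(j)$ and $x(j)$ are independent Bernoulli variables with
means $V(y_i,y_j)$ and $V(y,y_j)$.
\end{defi*}

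Write $p_l=V(y,l)$. We always assume the angle condition of \cite{Shen19} for
class $y$:
\begin{equation}\label{angle}
\frac{\sum_l\rho_lp_l^2}{(\sum_l\rho_lp_l)^{1/2}}>
\frac{\sum_l\rho_lp_lV(k,l)}{(\sum_l\rho_lV(k,l))^{1/2}}
\qquad\text{for all }k\ne y.
\end{equation}
Our thresholds involve the constants
\begin{gather*}
v_l=p_l(1-p_l),\qquad v=\sum_l\rho_lv_l,\qquad
\kappa=\frac{\sum_l\rho_lp_l^2}{2\sum_l\rho_lp_l},\\
a=\sum_l\rho_lv_l(p_l-\kappa)^2,\qquad b=\sum_l\rho_lv_l^2,\qquad
\tau=\sqrt{a+b},\qquad \lambda=\frac{b}{a+b}.
\end{gather*}
Since $\kappa\le\max_lp_l/2$, we have $a>0$ and $0<\lambda<1$.

\subsection*{Contamination Scheme}

A relabeling of size $m$ is a choice of reported labels that differs from the
truth at no more than $m$ vertices. It leaves the graph, $S$ and $\beta$
unchanged. The next definition is in the spirit of the finite-sample breakdown
point \cite{DonohoHuber}.

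\begin{defi*}[Targeted and Blind Contamination]
The targeted breakdown number $B_n$ is the least size of a relabeling for which
$g_n(x)\ne y$; this relabeling may depend on $x$. The blind error is
\[
\mathrm{Err}_n(m)=\max P\big(g_n(x)\ne y\mid \X,y_1,\ldots,y_n\big),
\]
where the maximum is over relabelings of size $m$, fixed before $x$ is drawn.
\end{defi*}

\section{Main Results}

We first describe the regression step, and then derive its consequences for each
kind of contamination. The proofs are in the Appendix.

\subsection{Regression Weights after Screening}

Give each $i\in S$ the weight $\omega_i=\beta_i\ip{x_i}{x}/\|u\|^2$, known in
regression as Pratt's measure of importance \cite{Pratt}. The weights sum to one.
If at most two labels occur in $S$, a label of total weight above $1/2$ wins
(Lemma~\ref{two}).

Let $J=\{i:y_i=y\}$ and $\mu=(p_{y_j})_{j\le n}$. Write $x=\mu+\eps$, and for
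$i\in J$ write $x_i=\mu+\eps_i$ and
\[
h_i=\frac{\ip{\eps_i}{\mu-\kappa\one}}{\tau\sqrt{2nL}},\qquad
\xi_i=\frac{\ip{\eps_i}{\eps}}{\tau\sqrt{2nL}},\qquad
\alpha=\frac{\tau}{v}\sqrt{\frac{2L}{n}}.
\]

\begin{thm}\label{weights}
For every fixed $\eta>0$, whp
\begin{equation}\label{sandwich}
\{i\in J:h_i+\xi_i\ge1+\eta\}\subseteq S\subseteq\{i\in J:h_i+\xi_i\ge1-\eta\}.
\end{equation}
Moreover, whp and uniformly over $i\in S$, we have $\beta_i=(1+o(1))\omega_i$ and
\begin{equation}\label{expansion}
\omega_i=\frac1s+\alpha(\xi_i-\lambda)+o\Big(\frac1s+\alpha+\alpha|\xi_i|\Big).
\end{equation}
\end{thm}

Thus the screening score has two parts. The part $h_i$ does not depend on the
testing vertex, and hubs are the vertices with large $h_i$. The part $\xi_i$ is a
chance agreement with $x$, and accounts for a fraction $\lambda$ of the variance.
Screening rewards both parts, but the regression rewards only the second. A
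vertex with small $h_i$ passes the screen only if $\xi_i$ is large, and it then
receives a large positive weight.

\subsection{Consistency under Random Labels}

\begin{thm}\label{random}
Suppose each training vertex of class $y$ is reported as $k$ with a fixed
probability $\pi_k$, independently of everything else. If $\pi_y>\pi_k$ for all
$k\ne y$, then $g_n(x)=y$ whp.
\end{thm}

\subsection{Breakdown under Chosen Labels}

\begin{thm}\label{targeted}
The following hold in probability. If $\sigma<1/2$, then $B_n/s\to1/2$. If
$\sigma=1/2$, then $B_n=n^{1/2+o(1)}$. If $\sigma>1/2$, then
\[
\frac{B_n}{\sqrt{n/\log n}}\to\frac{v}{2\sqrt b\,\Gamma(\sigma)},\qquad
\Gamma(\sigma)=
\begin{cases}
\sqrt{(1-\lambda)(2\sigma-1)},&\sigma\le1-\lambda/2,\\
1-\sqrt{2\lambda(1-\sigma)},&\sigma\ge1-\lambda/2.
\end{cases}
\]
\end{thm}

The function $\Gamma$ increases to $\Gamma(1)=1$. Beyond $\sqrt n$, keeping more
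vertices therefore lowers the breakdown number. The screening vote has breakdown
number $s/2+O(1)$ whp, because $S\subseteq J$.

\begin{thm}\label{blind}
Fix $r>0$ and let $m=\min\{s,\sqrt n\}\,(n/s)^r$. Then, in probability,
\[
\mathrm{Err}_n(m)\to0\ \text{ if }r<\lambda,\qquad
\mathrm{Err}_n(m)\to1\ \text{ if }r>\lambda.
\]
The same statement holds for the screening vote with $m=s\,(n/s)^r$.
\end{thm}

As a power of $n$, the threshold for SRC has exponent
$\min\{\sigma,1/2\}+\lambda(1-\sigma)$. For every blockmodel satisfying
\eqref{angle}, this is uniquely maximized at $\sigma=1/2$. The attacks in the
proof use only $h_i$, which is a centered, weighted out-degree. For
$\sigma\le1/2$ they relabel the hubs. For $\sigma>1/2$ they avoid the hubs, and
relabel vertices whose $h_i$ is slightly below that of a typical screened vertex.

\subsection{Breakdown under One Inserted Vertex}

Finally, let all original labels be correct, and add one training vertex with no
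incoming edges.

\begin{thm}\label{insert}
Let $\sigma>\lambda$, which includes the default, and let $l$ be a class with
$p_l\ne1/2$. There is a randomized rule, independent of $x$, that inserts one
vertex whose adjacency vector differs from an existing one in a single entry, such
that
\[
P(g_n(x)\ne y)\to\min\{p_l,1-p_l\}>0.
\]
\end{thm}

\section{Numerical Example}

The simulation model of \cite{Shen19} has $\rho=(0.3,0.4,0.3)$, with $V$ equal to
$0.3$ on the diagonal and $0.1$ elsewhere. To two decimals, every class has
$\lambda=0.89$ and $v/(2\sqrt b)=0.46$. Table~\ref{tab} evaluates our formulas
for this model; it is not a simulation. At the default sparsity level, one
inserted vertex raises the limiting error on any chosen class from $0$ to $30\%$.

\begin{table}[ht]
\centering
\caption{Asymptotic number of wrong labels at breakdown. Constants and exponents
are rounded.}\label{tab}
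\begin{tabular}{|c|c|c|c|}
\hline
Classifier & $s$ & Targeted & Blind\\ \hline
SRC via screening & $n/\log n$ & $0.46\sqrt{n/\log n}$ & $\sqrt n\,(\log n)^{0.89}$\\ \hline
SRC via screening & $\sqrt n$ & $n^{1/2+o(1)}$ & $n^{0.94}$\\ \hline
Screening vote & $n/\log n$ & $n/(2\log n)$ & $n/(\log n)^{0.11}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined how many wrong labels SRC via screening can tolerate. Under
the angle condition, the regression step is irrelevant for clean labels. Against
chosen labels it costs a factor $n^{1/2+o(1)}$ at the default sparsity level,
compared with a vote. If the regression is kept, $s=\sqrt n$ gives the best
exponent. Our results concern dense directed blockmodels and unconstrained least
squares, and convergence may be slow at the default, where $L\sim\log\log n$. The
corresponding thresholds for $\ell 1$ minimization and for non-negative
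coefficients are left open.

\begin{thebibliography}{99}
\bibitem{Baraniuk} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple
proof of the restricted isometry property for random matrices. \emph{Constr.
Approx.} 28, 2008.
\bibitem{Cannings} T. Cannings, Y. Fan and R. Samworth. Classification with
imperfect training labels. \emph{Biometrika} 107, 2020.
\bibitem{Centurion} D. Ihara Centurion et al. Geometric algorithms for $k$-NN
poisoning. arXiv:2306.12377, 2023.
\bibitem{Chen} L. Chen, C. Shen, J. Vogelstein and C. Priebe. Robust vertex
classification. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 38, 2016.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.
\bibitem{DonohoHuber} D. Donoho and P. Huber. The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 1983.
\bibitem{ElKaroui} N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust
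regression with high-dimensional predictors. \emph{PNAS} 110, 2013.
\bibitem{FanLv} J. Fan and J. Lv. Sure independence screening for ultrahigh
dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 2008.
\bibitem{Gao} J. Gao, A. Karbasi and M. Mahmoody. Learning and certification
under instance-targeted poisoning. arXiv:2105.08709, 2021.
\bibitem{Mahloujifar} S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of
concentration in robust learning. arXiv:1809.03063, 2018.
\bibitem{Pratt} J. Pratt. Dividing the indivisible: using simple symmetry to
partition variance explained. \emph{Proc. Second Int. Tampere Conf. in
Statistics}, 1987.
\bibitem{Radovanovic} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in
space: popular nearest neighbors in high-dimensional data. \emph{JMLR} 11, 2010.
\bibitem{Shen19} C. Shen, L. Chen, Y. Dong and C. Priebe. Sparse representation
classification via screening for graphs. arXiv:1906.01601, 2019.
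\bibitem{Shen20} C. Shen, L. Chen, Y. Dong and C. Priebe. Sparse representation
classification beyond $\ell 1$ minimization and the subspace assumption.
\emph{IEEE Trans. Inf. Theory} 66, 2020. arXiv:1502.01368.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{Wright} J. Wright, A. Yang, A. Ganesh, S. Sastry and Y. Ma. Robust face
recognition via sparse representation. \emph{IEEE Trans. Pattern Anal. Mach.
Intell.} 31, 2009.
\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Preliminaries}

Almost surely the class sizes are $n\rho_l+O(\sqrt{n\log n})$. We fix true labels
with this property, and recover the unconditional statements by dominated
convergence. The vectors $x,x_1,\ldots,x_n$ are then independent, and
$\|\mu\|^2$ has order $n$. Bounds on random quantities are asserted whp. All $o$
and $O$ terms are uniform in vertices, coefficient vectors and relabelings.
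Positive constants $c,C$ may depend on the model and on any fixed parameters. Note
that $L\to\infty$, $L\le\log n$ and $sL=o(n)$.

Call $z\in\{0,1\}^n$ \emph{typical} if
$|\sum_{j:y_j=l}(z(j)-p_l)|\le\sqrt{n\log n}$ for every $l$. By Hoeffding's
inequality and a union bound, $x$ and all $x_i$ with $i\in J$ are typical, and
\begin{equation}\label{basic}
|\ip{\eps}{\mu}|+|\ip{\eps_i}{\one}|+|\ip{\eps_i}{\mu}|+|\ip{\eps_i}{\eps}|
\le C\sqrt{n\log n}\qquad(i\in J).
\end{equation}
Hoeffding's inequality also gives $P(|\xi_i|\ge z\mid x_i)\le2e^{-4\tau^2Lz^2}$.
Hence there is a constant $R\ge1$ such that, for large $n$,
\begin{equation}\label{tail}
E\big[(1+\xi_i^2)1_{\{|\xi_i|>R\}}\mid x_i\big]\le e^{-2L}.
\end{equation}

Write $\E\gamma=\sum_{i\in J}\gamma_i\eps_i$. The first lemma is the usual
restricted isometry argument \cite{Baraniuk}.

\begin{lem}\label{rip}
For all $\gamma,\gamma'$ supported on a common subset of $J$ of size at most $s$,
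\begin{gather}
\ip{\E\gamma}{\E\gamma'}=nv\ip{\gamma}{\gamma'}+o(n)\|\gamma\|\|\gamma'\|,\qquad
|\ip{\E\gamma}{\mu}|+|\ip{\E\gamma}{\eps}|=o(n)\|\gamma\|,\label{rip1}\\
\|\X\gamma\|^2=(1+o(1))\big(\|\mu\|^2(\one^T\gamma)^2+nv\|\gamma\|^2\big).
\label{rip2}
\end{gather}
In particular, any $s$ of the vectors $x_i$, $i\in J$, are linearly independent.
\end{lem}

\begin{proof}
For a fixed unit $\gamma$, the coordinates of $\E\gamma$ are independent and
sub-Gaussian with an absolute constant, and $E\|\E\gamma\|^2=(1+o(1))nv$. By
Bernstein's inequality, $\|\E\gamma\|^2$ deviates from its mean by $\delta n$ with
probability at most $2e^{-c\delta^2n}$, for $0<\delta<1$. Hoeffding's inequality,
given $\eps$, yields the same bound for the two linear forms. Take a $1/4$-net of
the unit sphere for each support. There are at most $\binom ns9^s=e^{o(n)}$
points in all, so a union bound applies with $\delta\to0$ slowly. The norm of a
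linear or symmetric quadratic form is at most twice its largest absolute value on
such a net \cite[Section 4.4]{Vershynin}. This proves \eqref{rip1}, and
\eqref{rip2} follows from $\X\gamma=(\one^T\gamma)\mu+\E\gamma$.
\end{proof}

Define
\begin{equation}\label{rate}
I(h,\xi)=\frac{h^2}{1-\lambda}+\frac{\xi^2}{\lambda}
=(h+\xi)^2+\frac{(\xi-\lambda(h+\xi))^2}{\lambda(1-\lambda)}.
\end{equation}

\begin{lem}\label{count}
Let $\ell=L$ or $\ell=\log n$. Fix a Borel set $U\subseteq\mathbb R^2$ and
$\eta>0$. Among $M$ prescribed members of $J$, let $N$ be the number with
$\sqrt{L/\ell}\,(h_i,\xi_i)\in U$. Then whp
\[
Me^{-\ell(\inf_{U^\circ}I+\eta)}\le N\le Me^{-\ell(\inf_{\overline U}I-\eta)},
\]
where the lower bound is asserted when it tends to infinity. Also, for fixed
$z>0$ and uniformly over typical $x_i$,
\begin{equation}\label{cond}
P(\xi_i\ge z\mid x_i)\le e^{-L(z^2/\lambda-o(1))}.
\end{equation}
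\end{lem}

\begin{proof}
Fix any sequence of typical $x$, and put $Z_i=\sqrt{L/\ell}\,(h_i,\xi_i)$. For
fixed $t\in\mathbb R^2$, the variable $\ell\ip{t}{Z_i}$ is a sum of $n$
independent centered terms of size $O(\sqrt{\ell/n})$. Therefore
\begin{align*}
\frac1\ell\log E\big[e^{\ell\ip{t}{Z_i}}\mid x\big]
&=\frac1{4n\tau^2}\sum_jv_{y_j}\big(t_1(\mu_j-\kappa)+t_2\eps(j)\big)^2
+O(\sqrt{\ell/n})\\
&\to\frac{(1-\lambda)t_1^2+\lambda t_2^2}{4}.
\end{align*}
The limit uses typicality and the identity
$\eps(j)^2=v_{y_j}+(1-2\mu_j)\eps(j)$. The G\"artner--Ellis theorem
\cite[Theorem 2.3.6]{DZ} states that when such a limit is finite and
differentiable everywhere, a large deviation principle holds with speed $\ell$,
and its rate is the Legendre transform of the limit. Here that transform is $I$.
Given $x$, the count $N$ is binomial, so the two bounds follow from the
inequalities of Chebyshev and Markov. Exchanging the roles of $x$ and $x_i$,
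taking $t_1=0$ and applying Chernoff's bound gives \eqref{cond}.
\end{proof}

\subsection*{Theorem~\ref{weights}}

\begin{proof}
\emph{Step 1: the screened set.} By Hoeffding's inequality, the scores in class
$k$, divided by $\sqrt n$, converge uniformly to the corresponding side of
\eqref{angle}. Since $s=o(|J|)$, this gives $S\subseteq J$. For $i\in J$ we have
$\|x_i\|^2=D+\ip{\eps_i}{\one}$ with $D=\ip{\mu}{\one}$. Also
$\ip{\mu}{x}/(2D)=\kappa+O(\sqrt{\log n/n})$. A Taylor expansion and
\eqref{basic} give
\begin{equation}\label{score}
\sqrt D\,\frac{\ip{x_i}{x}}{\|x_i\|}
=\ip{\mu}{x}+\tau\sqrt{2nL}\,(h_i+\xi_i)+O(\log n).
\end{equation}
By Lemma~\ref{count} and \eqref{rate}, the number of $i\in J$ with
$h_i+\xi_i\ge z$ is $o(s)$ for fixed $z>1$, and exceeds $s$ for fixed $z<1$. This
proves \eqref{sandwich}.

On the half-plane $h+\xi\ge1$, the function $I$ has the unique minimizer
$(1-\lambda,\lambda)$, with value $1$. Fix $\eta>0$. For small enough $\eta'$,
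the infimum of $I$ over points with $h+\xi\ge1-\eta'$ and at distance at least
$\eta$ from this minimizer exceeds $1$. So Lemma~\ref{count} and
\eqref{sandwich} give $c=c(\eta)>0$ with
\begin{equation}\label{bulk}
\#\{i\in S:\ |h_i-(1-\lambda)|\ge\eta\ \text{ or }\ |\xi_i-\lambda|\ge\eta\}
\le se^{-cL}.
\end{equation}
By \eqref{tail} and Markov's inequality, the terms with $|\xi_i|>R$ contribute
$o(s)$ to $\sum_{i\in J}(\xi_i-\lambda)^2$. As $\eta$ is arbitrary,
\begin{equation}\label{ltwo}
\sum_{i\in S}(\xi_i-\lambda)^2=o(s).
\end{equation}

\emph{Step 2: the fitted vector.} Let $A$ be $S$, or $S$ with one vertex removed.
Let $P_A$ be the orthogonal projection onto the span of $\{x_j:j\in A\}$, and put
$u_A=P_Ax$ and $\bar\eps_A=|A|^{-1}\sum_{j\in A}\eps_j$. By \eqref{rip1},
$\|\bar\eps_A\|^2=(1+o(1))nv/s$. The vector $\mu+\bar\eps_A$ lies in the span, so
\[
u_A=\mu+\bar\eps_A+d_A,\qquad d_A=P_A(\eps-\bar\eps_A).
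\]
Write $d_A=\X\gamma$ with $\gamma$ supported on $A$. By \eqref{basic},
\eqref{ltwo} and \eqref{rip1},
\begin{align*}
\|d_A\|^2&=(\one^T\gamma)\ip{\mu}{\eps-\bar\eps_A}
+\tau\sqrt{2nL}\sum_{j\in A}\gamma_j\xi_j-\ip{\E\gamma}{\bar\eps_A}\\
&\le C|\one^T\gamma|\big(\sqrt{n\log n}+n/s\big)
+o\big(\sqrt{nsL}+n/\sqrt s\big)\|\gamma\|.
\end{align*}
By \eqref{rip2}, $|\one^T\gamma|+\|\gamma\|\le C\|d_A\|/\sqrt n$. Hence
\begin{equation}\label{fit}
\|d_A\|=o\big(\sqrt{n/s}+\sqrt{sL}\big),\qquad
\|u_A-\mu\|\le C\sqrt{n/s}+o(\sqrt{sL})=o(\sqrt n).
\end{equation}

\emph{Step 3: one coefficient.} We leave out one regressor, as in
\cite{ElKaroui}. For each $i\in J$, let $A_i$ consist of the $s-1$ highest ranked
training vertices other than $i$. The fit $u_{A_i}$ is independent of $x_i$. So
Hoeffding's inequality and a union bound give
\begin{equation}\label{loo}
|\ip{\eps_i}{u_{A_i}-\mu}|\le C\sqrt{\log n}\,\|u_{A_i}-\mu\|\qquad(i\in J).
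\end{equation}
Now let $i\in S$, so that $A:=A_i=S\setminus\{i\}$. With $x_i^\perp=x_i-P_Ax_i$,
\begin{equation}\label{fwl}
u=u_A+\beta_ix_i^\perp,\qquad \beta_i=\ip{x_i}{x-u_A}/\|x_i^\perp\|^2.
\end{equation}
Write $x_i^\perp=\X(e_i-\gamma^{(i)})$, where $e_i$ is a standard basis vector and
$\gamma^{(i)}$ is supported on $A$. By Lemma~\ref{rip},
\[
(1-o(1))nv(1+\|\gamma^{(i)}\|^2)\le\|x_i^\perp\|^2
\le\|\eps_i-\bar\eps_A\|^2=(1+o(1))nv.
\]
Thus $\|x_i^\perp\|^2=(1+o(1))nv$ and $\|\gamma^{(i)}\|=o(1)$. Since $x-u_A$ is
orthogonal to $\mu+\bar\eps_A$,
\[
\ip{x_i}{x-u_A}=\ip{\eps_i-\bar\eps_A}{\eps}
+\ip{\bar\eps_A}{\bar\eps_A+d_A}-\ip{\eps_i}{u_A-\mu}.
\]
The first term is $\tau\sqrt{2nL}\,(\xi_i-\lambda+o(1))$ by \eqref{ltwo}. The
second is $nv/s+o(n/s+\sqrt{nL})$ by \eqref{fit}. By \eqref{loo} and \eqref{fit},
the third is $O(\sqrt{n\log n/s})+o(\sqrt{sL\log n})$, which is $o(\sqrt{nL})$
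because $s\log n\le n$. So $\beta_i$ has the expansion \eqref{expansion}.
Finally, $\ip{x_i}{x}$ and $\|u\|^2$ both equal $(1+o(1))\|\mu\|^2$, by
\eqref{basic} and \eqref{fit}. Hence $\omega_i=(1+o(1))\beta_i$.
\end{proof}

Put $Q=\|\beta\|^2$. We record three consequences:
\begin{equation}\label{sizes}
\max_{i\in S}|\omega_i|\le C\Big(\frac1s+\sqrt{\frac{\log n}n}\Big),\qquad
Q=o(1),\qquad \max_{i\in S}\beta_i^2\le n^{o(1)}\frac Qs.
\end{equation}
The first follows from \eqref{expansion} and \eqref{basic}. These also give
$\omega_i=(1+o(1))/s$ when $\sigma<1/2$. The second follows from
\eqref{ltwo}, which gives $Q\le C(1/s+\alpha^2s)$. For the third, suppose first
that $\sigma\le1/2$. Then $\max|\beta_i|\le n^{o(1)}/s$, while $\sum\omega_i=1$
gives $Q\ge(1-o(1))/s$. If $\sigma>1/2$, fix a small $\eta>0$. By
Lemma~\ref{count}, at least $se^{-3\eta L}$ vertices have $h_i>1-\lambda$ and
$\xi_i>\lambda+\eta$. They all lie in $S$ and have
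$\beta_i\ge\eta\alpha/2\ge n^{-1/2}$. So $Q\ge sn^{-1-o(1)}$, while
$\max\beta_i^2\le n^{-1+o(1)}$.

\subsection*{The Classification Step}

Put $w_k=\sum_{i\in S_k}\omega_i=\ip{u_k}{u}/\|u\|^2$ and
$Q_k=\sum_{i\in S_k}\beta_i^2$. Since
$\cos\theta(x,u_k)=\cos\theta(u,u_k)\,\|u\|/\|x\|$, the classifier minimizes
$\theta(u,u_k)$. This angle is $\pi/2$ if $w_k=0$. Otherwise
\begin{equation}\label{tan}
\tan\theta(u,u_k)=\frac{\|u_k-w_ku\|}{|w_k|\,\|u\|}.
\end{equation}
The next lemma is a form of the two-class equivalence in
\cite[Theorem 1]{Shen20}.

\begin{lem}\label{two}
Suppose the screened vectors are linearly independent and carry at most two
labels. If $w_k>1/2$, then $g_n(x)=k$.
\end{lem}

\begin{proof}
Write $u=u_k+u_{k'}$. Then $u_k-w_ku=-(u_{k'}-w_{k'}u)$ and
$|w_{k'}|=|1-w_k|<w_k$. If this vector is nonzero, apply \eqref{tan}. If it is
zero, linear independence forces $u_{k'}=0$.
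\end{proof}

More labels require an additional estimate. Define
\[
\Pi z=z-\frac{\ip{z}{x}}{\ip{\mu}{x}}\,\mu,\qquad \Phi=\frac{\Pi\X}{\sqrt{nv}}.
\]
The map $\Pi$ has bounded norm, annihilates $\mu$, and fixes every vector
orthogonal to $x$. For $\gamma,\gamma'$ supported on $S$, \eqref{rip1} gives
$\|\Pi\X\gamma-\E\gamma\|=o(\sqrt n)\|\gamma\|$, and so
\begin{equation}\label{iso}
\ip{\Phi\gamma}{\Phi\gamma'}=\ip{\gamma}{\gamma'}+o(1)\|\gamma\|\|\gamma'\|.
\end{equation}
Put $W=\Pi u/\sqrt{nv}$ and $W_k=\Pi u_k/\sqrt{nv}$. The vector $u_k/w_k-u$ is
orthogonal to $x$, so it equals $\sqrt{nv}\,(W_k/w_k-W)$. By \eqref{tan}, among
labels with $w_k\ne0$ the classifier minimizes
\begin{equation}\label{T}
T_k=\frac{\|W_k\|^2}{w_k^2}-\frac{2\ip{W}{W_k}}{w_k}.
\end{equation}

\begin{lem}\label{safe}
Fix $\delta\in(0,1/2)$ and $c_0>0$. Whp, $g_n(x)=y$ for every relabeling whose
set $F=\{i\in S:\tilde y_i\ne y\}$ satisfies both of the following:
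\begin{enumerate}
\item[(i)] $\sum_{i\in F}\max\{\omega_i,0\}\le1/2-\delta$;
\item[(ii)] $\sigma<1/2$, or $|F|\le n^{-c_0}\min\{s,n^{3/4}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
By (i), $w_y\ge1/2+\delta$ and $w_k\le1/2-\delta$ for $k\ne y$. We also have
\begin{equation}\label{side}
Q_y\ge Q/3,\qquad w_y|F|\log n=o(n).
\end{equation}
For $\sigma<1/2$ this holds because all $\omega_i$ and $\beta_i$ equal
$(1+o(1))/s$. For $\sigma\ge1/2$ it follows from (ii) and \eqref{sizes}, which
give $Q-Q_y=o(Q)$ and $w_y\le1+|F|n^{-1/2+o(1)}$. By \eqref{iso} and
\eqref{side},
\[
T_y=\frac{Q_y}{w_y}\Big(\frac{1+o(1)}{w_y}-2+o(1)\Big)\le-\frac{cQ}{w_y}.
\]

For the other labels we estimate $\ip{\Phi e_i}{W}$, $i\in S$. By \eqref{fwl},
\[
\ip{\Phi e_i}{W}=\beta_i\ip{\Phi e_i}{\Phi(e_i-\gamma^{(i)})}
+\frac{1}{nv}\ip{\eps_i}{\Pi^T\Pi u_{A_i}}.
\]
The first term is $(1+o(1))\beta_i$. For every $i\in J$, the vector
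$\Pi^T\Pi u_{A_i}$ is independent of $x_i$. As in \eqref{loo}, the second term is
therefore $O(\sqrt{\log n}\,\|\Pi u_{A_i}\|/n)$. By \eqref{fwl} and \eqref{iso},
$\|\Pi u_{A_i}\|\le\|\Pi u\|+C\sqrt n|\beta_i|\le C\sqrt{nQ}$. Multiply by
$\beta_i$ and sum over $S_k\subseteq F$. The Cauchy--Schwarz inequality gives
\[
\ip{W}{W_k}=(1+o(1))Q_k+O\Big(\sqrt{Q_kQ|F|\log n/n}\Big).
\]
Also $\|W_k\|^2=(1+o(1))Q_k$. Put $z=\sqrt{Q_k}/|w_k|$. Since
$w_k\le1/2-\delta$, for either sign of $w_k$ we obtain
\[
T_k\ge\delta z^2-Cz\sqrt{Q|F|\log n/n}\ge-\frac{C^2}{4\delta}\,\frac{Q|F|\log n}{n}.
\]
By \eqref{side}, this exceeds $-cQ/w_y$ for large $n$.
\end{proof}

\subsection*{Theorem~\ref{random}}

\begin{proof}
Condition on $\X$ and $x$. Then $w_k$ has mean $\pi_k$ and variance at most
$\sum\omega_i^2$. Likewise $Q_k/Q$ has mean $\pi_k$ and variance at most
$\max\beta_i^2/Q$. Both variances tend to zero by \eqref{sizes}. If $\pi_k>0$,
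then \eqref{iso} and \eqref{T} give $T_k/Q\to1/\pi_k-2$ in probability. This
limit is smallest at $k=y$. Labels with $\pi_k=0$ do not occur in $S$.
\end{proof}

\subsection*{Theorem~\ref{targeted}}

\begin{proof}
If $\sigma<1/2$, every weight is $(1+o(1))/s$, and Lemmas~\ref{two} and
\ref{safe} give $B_n/s\to1/2$. If $\sigma=1/2$, relabeling all of $S$ gives
$B_n\le s$. On the other hand, \eqref{sizes} and Lemma~\ref{safe} give
$B_n\ge n^{1/2-\eta}$ for every fixed $\eta>0$.

Let $\sigma>1/2$. Put $q=\sqrt{1-\sigma}$ and
$(h_i',\xi_i')=\sqrt{L/\log n}\,(h_i,\xi_i)$. By \eqref{basic}, the $\xi_i'$ are
bounded. By Theorem~\ref{weights}, the screening cutoff for $h_i'+\xi_i'$ is
$q+o(1)$, and
\[
\omega_i=\frac\tau v\sqrt{\frac{2\log n}n}\,\big(\xi_i'-\lambda q+o(1)\big).
\]
For $z\ge0$, let $\psi(z)=\inf\{I(h,\xi):h+\xi\ge q,\ \xi\ge\lambda q+z\}$. The
infimum is attained at $\xi=\lambda q+z$ and $h=\max\{q-\xi,0\}$, so
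\[
\psi(z)=\begin{cases}
q^2+z^2/(\lambda(1-\lambda)),&z\le(1-\lambda)q,\\
(\lambda q+z)^2/\lambda,&z\ge(1-\lambda)q.
\end{cases}
\]
This function increases strictly from $q^2<1/2$, and equals $1/2$ at
$z_*=\sqrt{\lambda/2}\,\Gamma(\sigma)$. The corresponding weight is
\[
\omega_*=\frac\tau v\sqrt{\frac{2\log n}{n}}\,z_*
=\frac{\sqrt b\,\Gamma(\sigma)}{v}\sqrt{\frac{\log n}n}.
\]
Fix $\eta\in(0,1)$. The infimum defining $\psi$ is continuous in both cutoffs. So
Lemma~\ref{count} with $\ell=\log n$ gives $c>0$ such that
\[
\#\{i\in S:\omega_i\ge(1-\eta)\omega_*\}\ge n^{1/2+c},\qquad
\#\{i\in S:\omega_i\ge(1+\eta)\omega_*\}\le n^{1/2-c}.
\]
Give one wrong label to $\lfloor1/(2(1-\eta)\omega_*)\rfloor+1$ members of the
first set. That label wins by Lemma~\ref{two}. Conversely, if
$|F|\le(1-\eta)/(2\omega_*)$, the second bound and \eqref{sizes} give
\[
\sum_{i\in F}\max\{\omega_i,0\}\le\frac{1-\eta^2}2+o(1).
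\]
As $|F|\le\sqrt n$, Lemma~\ref{safe} applies. Hence $2\omega_*B_n\to1$ in
probability.
\end{proof}

\subsection*{Theorem~\ref{blind}}

\begin{proof}
\emph{The case $r<\lambda$.} Take a relabeling that attains
$\mathrm{Err}_n(m)$, and let $G$ be the set of relabeled members of $J$. This set
is independent of $x$, and $F=G\cap S$. It suffices to show that $g_n(x)=y$ whp.

Choose $\eta\in(0,\lambda)$ with $(\lambda-\eta)^2/\lambda>r$, and put
$G_+=\{i\in G:\xi_i\ge\lambda-\eta\}$. By \eqref{cond} and \eqref{tail}, there is
$c>0$ such that, for all typical $x_i$,
\[
E\big[(1+\xi_i)1_{\{\xi_i\ge\lambda-\eta\}}\mid\X\big]\le e^{-(r+2c)L}.
\]
Markov's inequality gives
\begin{equation}\label{plus}
\sum_{i\in G_+}(1+\xi_i)\le\min\{s,\sqrt n\}\,e^{-cL}.
\end{equation}
Combining this with \eqref{bulk}, and decreasing $c$ if necessary, we get
$|F|\le2se^{-cL}$.

If $\sigma\le1/2$, then $e^{-cL}$ is polynomially small and
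$\max|\omega_i|\le n^{o(1)}/s$. So both hypotheses of Lemma~\ref{safe} hold.

If $\sigma>1/2$, then $1/s=o(\alpha)$. By \eqref{expansion}, every member of
$F\setminus G_+$ has negative weight. Therefore \eqref{plus} gives
\[
\sum_{i\in F}\max\{\omega_i,0\}\le C\alpha\sum_{i\in G_+}(1+\xi_i)
\le C\sqrt L\,e^{-cL}\to0.
\]
To check hypothesis (ii), use
$|F|\le\min\{2se^{-cL},\sqrt n(n/s)^\lambda\}$. This is polynomially smaller than
$s$, by the first term if $\sigma<1$ and by the second if $\sigma=1$. It is also
polynomially smaller than $n^{3/4}$, because
$\min\{\sigma,\frac12+\lambda(1-\sigma)\}<3/4$. So Lemma~\ref{safe} applies.

For the vote, the same argument with $m=s(n/s)^r$ gives \eqref{plus} with $s$ in
place of the minimum. Hence $|F|=o(s)$, and the vote is correct.

\emph{The case $r>\lambda$.} We choose a set $G\subseteq J$ without using $x$,
give all its members one wrong label, and show that whp $|G|\le m$ and this label
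wins. Let $\eta>0$ be small and fixed.

First take $G=\{i\in J:h_i\ge1-\lambda-\eta\}$. Lemma~\ref{count} gives
$|G|\le s(n/s)^{\lambda+2\eta}$, and \eqref{bulk} gives
$|S\setminus G|\le se^{-cL}$. This defeats the vote within its budget, for every
$\sigma$. If $\sigma\le1/2$, then $s\le\min\{s,\sqrt n\}e^{o(L)}$, so $G$ is also
within the budget for SRC. By \eqref{sizes} the total weight of $S\setminus G$
tends to zero, and Lemma~\ref{two} applies.

If $\sigma>1/2$, put $M=\lceil\sqrt n(n/s)^{1+3\eta}\rceil$, which is $o(n)$ for
small $\eta$. Among the first $M$ members of $J$, let $G$ consist of those with
\[
1-\lambda-2\eta<h_i<1-\lambda-\eta.
\]
Lemma~\ref{count} gives
$|G|\le Me^{-L(1-\lambda-4\eta)}\le2\sqrt n(n/s)^{\lambda+7\eta}\le m$. By
\eqref{sandwich}, every member of $G$ with $\xi_i>\lambda+3\eta$ lies in $S$.
Since
\[
I(1-\lambda-2\eta,\lambda+3\eta)=1+2\eta+O(\eta^2)<1+3\eta,
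\]
Lemma~\ref{count} gives $|G\cap S|\ge\sqrt n$. By \eqref{sandwich} again, every
$i\in G\cap S$ has $\xi_i\ge\lambda+\eta/2$, and hence $\omega_i\ge\eta\alpha/4$.
The wrong label thus has weight at least $\eta\alpha\sqrt n/4\to\infty$, and it
wins by Lemma~\ref{two}.
\end{proof}

\subsection*{Theorem~\ref{insert}}

\begin{proof}
Since $\sigma>\lambda$, we can fix $\eta>0$ with
$(1-\sigma)(1+3\eta)^2<1-\lambda$. Let $i_*$ maximize $h_i$ over $J$.
Lemma~\ref{count} gives $h_{i_*}>1+2\eta$. Given $\X$, the variable $\xi_{i_*}$ is
centered with variance $O(1/L)$. Hence $h_{i_*}+\xi_{i_*}\ge1+\eta$ whp.

Suppose $p_l<1/2$. Choose $j$ uniformly among the coordinates with $y_j=l$ and
$x_{i_*}(j)=0$. By typicality there are at least $cn$ of them. Insert a vertex
with adjacency vector $x_0=x_{i_*}+e_j$ and a label other than $y$. It has no
incoming edges, so the new coordinate is zero in every vector and can be ignored.

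Changing one entry changes the left side of \eqref{score} by $O(1)$. Only $o(s)$
vertices have $h_i+\xi_i\ge1+\eta/2$, so both $i_*$ and the new vertex are
screened. The screened set therefore consists of the new vertex and the set $A$ of
the $s-1$ highest ranked original vertices. The set $A$ contains $i_*$ and does
not depend on $j$. As $x_0-P_Ax_0=e_j-P_Ae_j$, the identity \eqref{fwl} gives
\[
\beta_0=\frac{x(j)-u_A(j)}{1-(P_A)_{jj}}.
\]
The diagonal entries of $P_A$ are non-negative and sum to $s-1=o(n)$. Also
$\|u_A-\mu\|^2=o(n)$ by \eqref{fit}. Averaging over $j$ shows that
$(P_A)_{jj}\to0$ and $u_A(j)\to p_l$ in probability. In particular, the screened
vectors remain linearly independent. The new fit has squared norm
$\|u_A\|^2+O(1)=(1+o(1))\|\mu\|^2$, and $\ip{x_0}{x}=(1+o(1))\|\mu\|^2$. The
weight of the new vertex is thus
\[
\omega_0=x(j)-p_l+o(1).
\]
By Lemma~\ref{two}, whp the classifier errs exactly when $x(j)=1$. This event has
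probability tending to $p_l$, because $j$ is independent of $x$.

If $p_l>1/2$, choose $j$ with $x_{i_*}(j)=1$ and insert $x_0=x_{i_*}-e_j$. Then
$\omega_0=p_l-x(j)+o(1)$, and the error tends to $1-p_l$.
\end{proof}

\end{document}
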